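\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathsf{T}}

\title{Rank-23 $3\times3$ Matrix Multiplication with One Subtraction,\\ or Two with Separated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perminov's 58-addition, rank-23 scheme for $3\times3$ matrices contains 24 subtractions. This paper asks how many are needed. If entries of the two input matrices may be added to each other, the answer is exactly one. Every integer scheme with all dimensions at least two is equivalent to a scheme of the same rank that can be evaluated with one subtraction, and no scheme below the naive rank can be evaluated with none. An explicit $3\times3$ program uses 23 multiplications, 91 additions and one subtraction over any ring. If the two inputs must be processed separately, two subtractions always suffice, and rank 7 for $2\times2$ matrices requires both. In that model one subtraction is enough for a new rank-24 $3\times3$ scheme, in which every factor is a sum of distinct entries. Whether it is enough for rank 23 is left open. In both models, unary sign changes can be removed at no cost.
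\end{abstract}

\section{Introduction}

Every bilinear improvement on naive matrix multiplication, starting with Strassen's~\cite{strassen}, relies on cancellation. With additions and multiplications alone, an $n\times n$ product takes $n^3$ multiplications~\cite{jerrumsnir}. With subtractions, Laderman multiplied $3\times3$ matrices using 23~\cite{laderman}. Tomar, Rousseau and Rudich recently proved that 23 is optimal for integer coefficients~\cite{tomar}.

Work on the linear part of rank-23 schemes has treated additions and subtractions as a single resource. Their total fell from Laderman's 98 to 60~\cite{stapleton}, 58~\cite{perminov}, 56~\cite{sun} and 55~\cite{karunaratne}. Perminov~\cite{perminov} also records two finer properties of his program: 24 of its 58 additive operations are subtractions, and it contains no variable inversion $x\mapsto -x$. This raises the question of how much subtraction the saving of four multiplications requires.

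The closest earlier result appears to be Valiant's observation that one subtraction per output is enough for any arithmetic circuit~\cite{valiant}. It tracks the positive and negative part of each value, which replaces a multiplication by up to four. For a rank-23 scheme this gives nine subtractions and up to 92 multiplications. The results below use one or two subtractions in total and keep the rank. They concern integer schemes with all dimensions at least two.

\begin{itemize}
\item If sums may mix entries of the two inputs, the least number of subtractions is exactly one at every attainable rank below the naive rank (Theorem~\ref{thm:main}). One subtraction also serves all levels of a recursive multiplication (Corollary~\ref{cor:recursion}).
\item If the inputs are kept separate, as in the model of~\cite{karunaratne}, two subtractions suffice at every attainable rank. This bound is tight for $2\times2$ matrices. In every other format, one subtraction is enough to beat the naive rank (Theorem~\ref{thm:separated}).
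\item Two $3\times3$ matrices can be multiplied with 24 products of sums of distinct entries (Section~\ref{subsec:24}). This is at most one product more than the optimum.
\item Inversions can be removed from every program without extra operations (Lemma~\ref{lem:inversions}).
\end{itemize}

\section{Methodology}

\subsection{Schemes and Programs}

Let $A$ be an $n_1\times n_2$ matrix and $B$ an $n_2\times n_3$ matrix, where $n_1,n_2,n_3\ge2$ throughout. A \emph{scheme} of format $(n_1,n_2,n_3)$ and rank $r$ is a list of triples $(U_l,V_l,W_l)$ of nonzero integer matrices such that
\[
C=AB=\sum_{l=1}^r f_l(A)\,g_l(B)\,W_l,\qquad
f_l(A)=\sum_{i,j}(U_l)_{ij}a_{ij},\qquad
g_l(B)=\sum_{j,k}(V_l)_{jk}b_{jk}.
\]
The identity is one of bilinear forms, so it holds over every associative ring. The families $U=(U_l)$, $V=(V_l)$ and $W=(W_l)$ are the \emph{coefficient tensors}.

A \emph{program} for the scheme computes the factors $f_l$ and $g_l$ from the entries, forms the products $m_l=f_lg_l$, and combines these with the coefficients $W_l$. The linear steps use additions $x+y$, subtractions $x-y$ and inversions $-x$. There are no constants, so integer multiples are built by adding. An inversion is counted as a subtraction, and none of the constructions below uses one.

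A program is \emph{separated} if it computes the $f_l$ from $A$ alone and the $g_l$ from $B$ alone. It then consists of three independent linear parts. In a general program, an intermediate sum may contain entries of both matrices, although the factors themselves do not.

A scheme stays correct if two matrices of a triple are negated. It also stays correct under the standard symmetries, applied to all triples:
\begin{align*}
\text{sandwiching:}&\quad (U_l,V_l,W_l)\mapsto(PU_lQ^{-1},\;QV_lR^{-1},\;P^{-\T}W_lR^{\T}),\\
\text{cyclic shift:}&\quad (U_l,V_l,W_l)\mapsto(V_l,\;W_l^{\T},\;U_l^{\T}),\\
\text{transposition:}&\quad (U_l,V_l,W_l)\mapsto(V_l^{\T},\;U_l^{\T},\;W_l^{\T}).
\end{align*}
The last two generate all permutations of the format. Two schemes are called \emph{equivalent} here if they differ by such negations and by sandwiching with integer matrices of determinant $\pm1$.

\subsection{Removing Inversions}

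\begin{lemma}\label{lem:inversions}
Every program can be rewritten without inversions, with the same number of multiplications and the same number of binary additive operations. The scheme changes only by signs, and a separated program stays separated.
\end{lemma}

\begin{proof}
Call a value \emph{oriented} if it is nonnegative when all entries of $A$ and $B$ equal the integer~1. The inputs are oriented. Going through the program in order, replace each value $x$ by an oriented value $\hat x=\pm x$.

For $z=-x$, reuse $\hat x$. For $z=xy$, take $\hat x\hat y$. A sum or difference has the form $z=\pm\hat x\pm\hat y$. If the two signs agree, take $\hat x+\hat y$. Otherwise take whichever of $\hat x-\hat y$ and $\hat y-\hat x$ is oriented. Each output $c_{ik}$ equals $n_2>0$ at the all-ones input, so $\hat c_{ik}=c_{ik}$.
\end{proof}

In particular, the 55-addition bound of~\cite{karunaratne}, which is stated with free sign changes, holds without them.

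\subsection{Positive Sandwiching}

\begin{lemma}\label{lem:sandwich}
Given a scheme and one of its three coefficient tensors, there is an equivalent scheme in which all entries of that tensor are positive.
\end{lemma}

\begin{proof}
Let $M_1,\dots,M_r$ be the matrices of the chosen tensor. Sandwiching can replace them by $SM_lS'$ for any integer matrices $S,S'$ of determinant~1.

The polynomial $\prod_l x^{\T}M_lz$ in the coordinates of $x$ and $z$ is nonzero, so it does not vanish on a product of infinite sets. Hence there are integer vectors $x,z$ with $x^{\T}M_lz\ne0$ for all $l$, whose first coordinates are positive and whose other coordinates are negative. The vector
\[
\xi=\bigl(-(x_2+x_3+\cdots),\,x_1,\dots,x_1\bigr)^{\T}
\]
has positive entries and satisfies $x^{\T}\xi=0$. Define $\zeta$ from $z$ in the same way. For every integer $K$, the matrices $S=I+K\xi x^{\T}$ and $S'=I+Kz\zeta^{\T}$ have determinant~1, and
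\[
SM_lS'=K^2\,(x^{\T}M_lz)\,\xi\zeta^{\T}+O(K).
\]
For large $K$, every entry of this matrix has the sign of $x^{\T}M_lz$. When that sign is negative, negate the matrix together with one other matrix of its triple.
\end{proof}

\subsection{Sharing One Subtraction}

The next lemma rests on the elementary fact that a basis, together with minus its sum, generates every integer vector by additions. Its second part is the double-rail simulation familiar from Boolean circuits.

\begin{lemma}\label{lem:share}
A linear program with $k\ge2$ inputs and $q$ binary additive operations can be replaced by one with at most $2q+3k-2$ additions, one subtraction and no inversions.
\end{lemma}

\begin{proof}
Add the inputs along a binary tree, using $k-1$ additions, and let $t$ be the total. Compute $-t=t-(t+t)$. Then descend the tree. If a node $s$ has children $s'$ and $s''$, then $-s'=(-s)+s''$ and $-s''=(-s)+s'$. After these $2k-2$ additions, every input is available with both signs.

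Now keep every value of the original program with both signs. For $z=x\pm y$, each of $z$ and $-z$ is a sum of two available values. An inversion only exchanges two names.
\end{proof}

\section{Conversion Algorithm}

Algorithm~\ref{alg:convert} combines Lemmas~\ref{lem:sandwich} and~\ref{lem:share}.

\begin{algorithm}[H]
\caption{Conversion to one or two subtractions}
\label{alg:convert}
\KwIn{an integer scheme of rank $r$.}
\KwOut{a program for an equivalent scheme.}
\BlankLine
\tcp{Phase 1: output side}
make $W$ positive by Lemma~\ref{lem:sandwich}\;
express the entries of $C$ as sums of products\;
\BlankLine
\tcp{Phase 2: input side}
write any linear programs for the new $f_l$ and for the new $g_l$\;
\eIf{a separated program is required}{
    apply Lemma~\ref{lem:share} to each of the two programs\;
}{
    apply Lemma~\ref{lem:share} once, to their union\;
}
\end{algorithm}

\subsection{General Bounds}

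\begin{theorem}\label{thm:main}
Every integer scheme with $n_1,n_2,n_3\ge2$ is equivalent to a scheme that has a program with one subtraction and a separated program with two subtractions. No scheme of rank less than $n_1n_2n_3$ has a program without subtractions.
\end{theorem}

\begin{proof}
Phase~1 preserves the rank and leaves no subtraction on the output side. Phase~2 uses one subtraction for each application of Lemma~\ref{lem:share}. This proves the upper bounds.

The lower bound is the bilinear case of the classical monotone bound~\cite{jerrumsnir}. Without subtractions, all coefficients are nonnegative. Correctness is expressed by the Brent equations
\[
\sum_l (U_l)_{ij}(V_l)_{j'k}(W_l)_{i'k'}=\delta_{ii'}\delta_{jj'}\delta_{kk'}.
\]
So any three positive entries $(U_l)_{ij}$, $(V_l)_{j'k}$, $(W_l)_{i'k'}$ satisfy $i=i'$, $j=j'$ and $k=k'$. Two of the positions determine the third, so each matrix has only one positive entry. Each triple therefore contributes to only one of the $n_1n_2n_3$ equations with right-hand side~1.
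\end{proof}

\begin{corollary}\label{cor:recursion}
Fix an integer $n\times n$ scheme of rank $r>n^2$. Two matrices of size $n^k\times n^k$ can be multiplied with $r^k$ multiplications, $O(r^k)$ additions and one subtraction in total. A separated program achieves this with two subtractions.
\end{corollary}

\begin{proof}
Apply Phase~1 to the base scheme. Choose programs for its three linear maps with at most $q$ operations each, using only additions for the output map. The linear maps of the $k$-level recursive scheme are the $k$-th Kronecker powers of these maps. Evaluated level by level, each takes at most
\[
q\sum_{i=0}^{k-1}r^i n^{2(k-1-i)}=O(r^k)
\]
operations, and the output map still uses only additions. Apply Phase~2 to the two complete input maps, which together have $2n^{2k}$ inputs.
\end{proof}

\subsection{Separated Programs with One Subtraction}

A scheme has a separated program with at most one subtraction exactly when two of its coefficient tensors are nonnegative. Indeed, two linear parts of such a program use only additions. Conversely, two nonnegative tensors can be evaluated by additions, and Lemma~\ref{lem:share} handles the third.

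Let $\rho(n_1,n_2,n_3)$ be the least rank of an integer scheme, and let $\rho_1(n_1,n_2,n_3)$ be the least rank of one with two nonnegative tensors. Both are invariant under permutations of the format.

\begin{theorem}\label{thm:separated}
For $n_1,n_2,n_3\ge2$, the following hold.
\begin{enumerate}
\item[(a)] $\rho_1(2,2,2)=8$. Thus separated programs of rank 7 need two subtractions.
\item[(b)] $\rho_1(2,2,n)=\rho(2,2,n)=\lceil 7n/2\rceil$ for odd $n\ge3$. Moreover, $\rho_1(n_1,n_2,n_3)<n_1n_2n_3$ for every format other than $(2,2,2)$.
\item[(c)] $\rho_1(n_1,n_2,n_3)\le\rho(n_1,n_2,n_3)+\min(n_1,n_2,n_3)$.
\item[(d)] $23\le\rho_1(3,3,3)\le24$, and rank 24 is attained with all entries of $U$ and $V$ in $\{0,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The naive scheme gives 8, and no scheme has rank below 7~\cite{winograd}. By de Groote's theorem~\cite{degroote}, every rank-7 scheme over $\mathbb{C}$ arises from Strassen's by sandwiching with invertible complex matrices, cyclic shifts, transposition, and rescaling and reordering of triples.

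Call an ordered pair of families of matrices \emph{crossed} if the first contains $X_1,X_2,X_3$ and the second contains $Y_1,Y_2,Y_3$ with
\[
X_iY_j=0\iff i=j.
\]
Consider the property that $(U,V)$, $(V,W^{\T})$ and $(W^{\T},U)$ are all crossed. Sandwiching and rescaling multiply each product $X_iY_j$ by invertible factors. A cyclic shift permutes the three pairs, and transposition also reverses and transposes them. So the property is preserved by all of de Groote's transformations.

In terms of matrix units, Strassen's triples $(U_l,V_l,W_l^{\T})$ are $(I,I,I)$ and the cyclic rotations of
\[
(E_{21}+E_{22},\;E_{11},\;E_{12}-E_{22}),\qquad (E_{22},\;E_{21}-E_{11},\;E_{11}+E_{12}).
\]
The three families consist of the same seven matrices, and every pair is crossed by
\[
(X_1,X_2,X_3)=(E_{11},\,E_{22},\,E_{21}+E_{22}),\qquad
(Y_1,Y_2,Y_3)=(E_{22},\,E_{11},\,E_{12}-E_{22}).
\]
Hence every rank-7 scheme has the property.

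Two families of nonzero nonnegative $2\times2$ matrices cannot be crossed. To see this, let $S_i\subseteq\{1,2\}$ index the nonzero columns of $X_i$, and let $T_j$ index the nonzero rows of $Y_j$. By nonnegativity, $X_iY_j=0$ exactly when $S_i\cap T_j=\emptyset$. Since $S_i$ and $T_i$ are nonempty and disjoint, each $S_i$ has one element. So $S_i=S_j$ for some $i\ne j$, and then $X_iY_j=0$, a contradiction.

(b) Put $s_j=a_{1j}+a_{2j}$ and $d_j=b_{j1}+\dots+b_{jn}$, and compute the four products $a_{ij}d_j$. Divide the first $n-1$ columns of $B$ into pairs. For a pair $k,k'$, write $y_j=b_{jk}$ and $z_j=b_{jk'}$, and compute this variant of Strassen's products:
\begin{align*}
h_1&=(s_1+a_{22})(y_1+z_2), & h_2&=(a_{21}+a_{22})y_1, & h_3&=s_1(d_1-z_1+z_2),\\
h_4&=a_{22}(d_2-y_2+y_1), & h_5&=(s_1+s_2)z_2, & h_6&=a_{11}(y_1+z_1),\\
h_7&=a_{12}(y_2+z_2).
\end{align*}
Every factor is a sum of distinct entries, because $z_1$ occurs in $d_1$ and $y_2$ occurs in $d_2$. The values
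\[
h_3'=a_{11}d_1+a_{21}d_1-h_3=s_1(z_1-z_2),\qquad h_4'=a_{22}d_2-h_4=a_{22}(y_2-y_1)
\]
require no new multiplication. Expanding gives
\[
c_{2k}=h_2+h_4',\quad c_{2k'}=h_1-h_2+h_3'-h_6,\quad
c_{1k'}=h_3'+h_5-c_{2k'},\quad c_{1k}=h_6+h_7-c_{1k'}.
\]
The last column follows from the row sums $\sum_k c_{ik}=a_{i1}d_1+a_{i2}d_2$. The rank is $4+7(n-1)/2=\lceil7n/2\rceil$. Hopcroft and Kerr~\cite{hopcroftkerr} proved that this many products are necessary over $\mathbb{F}_2$, and hence over $\mathbb{Z}$.

Every format other than $(2,2,2)$ contains a subproduct whose format is a permutation of $(2,2,3)$. Use 11 products instead of 12 there, and compute all remaining terms naively.

(c) Assume that $n_1$ is the smallest dimension. Take a scheme of least rank and make $U$ positive by Lemma~\ref{lem:sandwich}. Choose positive integer vectors $y,z$ with $y^{\T}V_lz\ne0$ for all $l$. Let $\sigma$ be the sum of the entries of $B$, and apply the scheme to $A$ and $B'=B+K\sigma\,yz^{\T}$. This offset is similar to the zero points of quantized arithmetic~\cite{jacob}. For a large integer $K$, all coefficients of
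\[
g_l(B')=g_l(B)+K\,(y^{\T}V_lz)\,\sigma
\]
have the same sign, which can be moved into $W_l$. Finally, $AB=AB'-K\,(Ay)\,\sigma\,z^{\T}$. The correction takes the $n_1$ products $(Ay)_i\,\sigma$, whose factors have nonnegative coefficients.

(d) The lower bound is the theorem $\rho(3,3,3)=23$ of~\cite{tomar}. The upper bound is the scheme of Section~\ref{subsec:24}.
\end{proof}

\section{Explicit $3\times3$ Schemes}

Both schemes of this section are verified in Appendix~\ref{app:verification}.

\subsection{Rank 23 with One Subtraction}
\label{subsec:23}

Laderman's scheme~\cite{laderman} already has $W\ge0$, so no large coefficients are needed. The program below evaluates that scheme with the second column of $A$ and the second row of $B$ negated, and with some signs moved between factors. All coefficients of the scheme lie in $\{-1,0,1\}$. A bar is part of a variable's name and indicates that the variable holds the negative of the unbarred one.

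The first block has 13 additions and the only subtraction:
\begin{align*}
u_1&=a_{21}+a_{31} & u_5&=u_3+u_4 & v_1&=b_{11}+b_{21}+b_{31}\\
u_2&=a_{23}+a_{33} & u_6&=a_{22}+a_{32} & t&=u_7+v_1\\
u_3&=a_{11}+u_2 & u_7&=u_5+u_6 & \bar t&=t-(t+t)\\
u_4&=a_{13}+u_1 & u_8&=a_{11}+a_{13}+u_6
\end{align*}
The second block has 16 additions:
\begin{align*}
\bar u_7&=\bar t+v_1 & \bar u_4&=\bar u_5+u_3 & \bar a_{32}&=\bar u_6+a_{22} & \bar v_1&=\bar t+u_7\\
\bar u_6&=\bar u_7+u_5 & \bar a_{11}&=\bar u_3+u_2 & u_9&=\bar u_4+u_8 & v_2&=\bar v_1+b_{21}\\
\bar u_5&=\bar u_7+u_6 & \bar a_{13}&=\bar u_4+u_1 & u_{10}&=\bar u_3+u_8 & \bar b_{11}&=v_2+b_{31}\\
\bar u_3&=\bar u_5+u_4 & \bar a_{22}&=\bar u_6+a_{32} & u_{11}&=\bar u_6+a_{12} & \bar b_{31}&=v_2+b_{11}
\end{align*}
The factors of the products $m_l=f_lg_l$ take 32 additions. Rows $2,5,8,9,13,15,17,18$ are evaluated first.
\[
\begin{array}{rll@{\qquad\qquad}rll}
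\toprule
l & f_l & g_l & l & f_l & g_l\\
\midrule
1 & u_{11}+f_2+f_{13} & b_{22} & 13 & a_{33}+\bar a_{13} & b_{22}+b_{32}\\
2 & a_{21}+\bar a_{11} & b_{12}+b_{22} & 14 & a_{13} & b_{31}\\
3 & \bar a_{22} & g_2+g_{17}+\bar v_1 & 15 & a_{33}+\bar a_{32} & b_{32}+\bar b_{31}\\
4 & u_9+f_9 & g_2+\bar b_{11} & 16 & u_{10}+f_{15} & g_{17}+\bar b_{31}\\
5 & a_{21}+\bar a_{22} & b_{12}+\bar b_{11} & 17 & a_{23}+\bar a_{13} & b_{23}+b_{33}\\
6 & a_{11} & b_{11} & 18 & a_{23}+\bar a_{22} & b_{33}+\bar b_{31}\\
7 & u_9+f_5 & g_8+\bar b_{11} & 19 & a_{12} & b_{21}\\
8 & a_{31}+\bar a_{11} & b_{13}+b_{23} & 20 & a_{23} & b_{32}\\
9 & a_{31}+\bar a_{32} & b_{13}+\bar b_{11} & 21 & a_{21} & b_{13}\\
10 & u_{11}+f_8+f_{17} & b_{23} & 22 & a_{31} & b_{12}\\
11 & \bar a_{32} & g_8+g_{13}+\bar v_1 & 23 & a_{33} & b_{33}\\
12 & u_{10}+f_{18} & g_{13}+\bar b_{31} & & & \\
\bottomrule
\end{array}
\]
The output takes 30 additions:
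\begin{align*}
w_1&=m_4+m_6 & w_2&=m_6+m_7 & w_3&=m_{12}+m_{14} & w_4&=m_{14}+m_{16}\\
w_5&=w_1+m_5 & w_6&=w_2+m_9 & w_7&=w_3+m_{15} & w_8&=w_4+m_{18}
\end{align*}
\[
C=\begin{bmatrix}
m_6+m_{14}+m_{19} & m_1+w_5+w_7 & m_{10}+w_6+w_8\\
m_2+m_3+m_{17}+w_1+w_4 & m_2+m_{20}+w_5 & m_{17}+m_{21}+w_8\\
m_8+m_{11}+m_{13}+w_2+w_3 & m_{13}+m_{22}+w_7 & m_8+m_{23}+w_6
\end{bmatrix}.
\]

The totals are 23 multiplications, 91 additions and one subtraction. The number of multiplications is optimal for integer schemes~\cite{tomar}, and at this rank the number of subtractions is optimal by Theorem~\ref{thm:main}.

For a separated program, delete $t$ and $\bar t$, and set $\bar u_7=u_7-(u_7+u_7)$ and $\bar v_1=v_1-(v_1+v_1)$. This gives 89 additions and two subtractions.

\subsection{Rank 24 with Subtraction-Free Factors}
\label{subsec:24}

The starting point is the rank-15 scheme of Hopcroft and Kerr~\cite{hopcroftkerr}, used in format $(3,3,2)$, together with one naive column. A choice of signs and a sandwiching make the left factors nonnegative. The naive column is taken to be the vector of row sums of $B$. Adding these row sums to the right factors cancels their negative coefficients. The resulting errors lie in the span of the naive products, as in a flip~\cite{kauers}, so they cost no further multiplication.

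Put $s_j=a_{1j}+a_{2j}+a_{3j}$ and $d_j=b_{j1}+b_{j2}+b_{j3}$. The 24 products are the nine values $e_{ij}=a_{ij}d_j$ and
\begin{align*}
p_1&=(a_{12}+a_{21}+a_{31})\,b_{11} & p_9&=a_{21}(b_{11}+b_{12}+b_{21}+b_{22})\\
p_2&=(a_{11}+a_{13}+a_{21})\,b_{12} & p_{10}&=(s_2+a_{23})(b_{22}+b_{31})\\
p_3&=(a_{12}+a_{22}+a_{23})\,b_{22} & p_{11}&=a_{23}(b_{22}+b_{31}+b_{33})\\
p_4&=(a_{12}+a_{21}+a_{32})(b_{21}+b_{22}) & p_{12}&=s_2(b_{22}+b_{23}+b_{31})\\
p_5&=(s_1+a_{13}+a_{33})\,b_{33} & p_{13}&=(s_1+a_{13})(b_{12}+b_{33})\\
p_6&=(s_2+a_{23}+a_{33})\,b_{31} & p_{14}&=s_1(b_{11}+b_{12}+b_{33})\\
p_7&=(a_{12}+a_{21})(b_{11}+b_{21}+b_{22}) & p_{15}&=a_{13}(b_{12}+b_{31}+b_{33})\\
p_8&=a_{12}(b_{11}+b_{21})
\end{align*}
They are combined through
\begin{align*}
q_1&=p_7-p_8-p_9 & q_5&=e_{23}-p_{11}\\
q_2&=p_{11}+p_{12}-p_{10} & q_6&=e_{12}+e_{22}+e_{32}-p_{12}\\
q_3&=p_{14}+p_{15}-p_{13} & q_7&=e_{11}+e_{21}+e_{31}-p_{14}\\
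q_4&=e_{13}-p_{15} & q_8&=e_{12}+e_{22}+e_{32}+e_{23}-q_2
\end{align*}
and the result is, reading down each column in turn,
\begin{align*}
c_{11}&=p_8+q_3-p_1 & c_{13}&=e_{11}+e_{12}+e_{13}-c_{11}-c_{12}\\
c_{12}&=p_2+q_1+q_4 & c_{23}&=e_{21}+e_{22}+e_{23}-c_{21}-c_{22}\\
c_{22}&=p_3-q_1+q_5 & c_{33}&=p_5+q_2+q_7-c_{13}-c_{23}\\
c_{21}&=p_9-p_4+q_8-c_{22} & c_{32}&=e_{31}+e_{32}+e_{33}-c_{31}-c_{33}\\
c_{31}&=p_6+q_3+q_6-c_{11}-c_{21}
\end{align*}
All subtractions come after the multiplications. Lemma~\ref{lem:share}, applied to the 24 products, replaces them by a single one.

\section{Discussion}

The number of subtractions does not constrain the rank once a single subtraction is allowed, or two for separated programs. The constructions pay for this in additions. The one-subtraction program has 92 additive operations, against 55 for the best known unrestricted program. The count 92 is not claimed to be minimal, and no gain in running time is claimed. The constructions also rely on heavy cancellation, so they are suited to exact arithmetic.

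Schemes with $U,V\ge0$ have a further meaning. They are exactly the schemes whose factors are nonnegative for all nonnegative inputs, so that every multiplication is unsigned. By Theorem~\ref{thm:separated} and cyclic symmetry, this requirement costs at most $n$ extra multiplications for $n\times n$ matrices. It costs exactly one for $n=2$ and at most one for $n=3$.

This paper does not decide whether $\rho_1(3,3,3)$ is 23 or 24. Equivalently, it does not decide whether a separated rank-23 program needs one subtraction or two. The large collection of rank-23 schemes in~\cite{dataset} is a natural place to look for an example with two nonnegative tensors. A second open question is how few subtractions are possible among programs with 55 additive operations.

\section{Conclusion}

Two $3\times3$ matrices over any ring can be multiplied with 23 multiplications and one subtraction when sums may mix the two inputs. The subtraction cannot be removed at any rank below 27. The same answer holds for every integer scheme below the naive rank, up to equivalence. With separated inputs, two subtractions always suffice and are necessary at Strassen's rank, while one is enough for $3\times3$ matrices at rank 24. Variable inversions are never needed.

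\appendix
\section{Verification of the Schemes}
\label{app:verification}

All identities below are direct expansions that keep the entries of $A$ on the left, so they hold over every associative ring.

\paragraph{Rank 23.}
In the second block, each barred variable is the negative of its unbarred counterpart. The remaining values are $v_2=-b_{11}-b_{31}$ and
\[
u_9=a_{11}-a_{21}-a_{31}+a_{22}+a_{32},\quad
u_{10}=a_{13}-a_{23}-a_{33}+a_{22}+a_{32},\quad
u_{11}=a_{12}-a_{22}-a_{32}.
\]
For a triple $(i,j,k)$, put $\alpha=a_{1j}-a_{ij}+a_{i2}$ and $\beta=b_{jk}+b_{2k}-b_{j1}$, and define
\[
E=a_{1j}b_{j1},\quad F=\alpha\beta,\quad
G=(a_{ij}-a_{i2})(b_{jk}-b_{j1}),\quad H=(a_{ij}-a_{1j})(b_{jk}+b_{2k}).
\]
Substitution into the table of factors identifies these products as follows.
\[
\begin{array}{ccccc}
\toprule
(i,j,k) & E & F & G & H\\
\midrule
(2,1,2) & m_6 & m_4 & m_5 & m_2\\
(3,1,3) & m_6 & m_7 & m_9 & m_8\\
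(3,3,2) & m_{14} & m_{12} & m_{15} & m_{13}\\
(2,3,3) & m_{14} & m_{16} & m_{18} & m_{17}\\
\bottomrule
\end{array}
\]
Since $E+F=\alpha(b_{jk}+b_{2k})+(a_{ij}-a_{i2})b_{j1}$, it follows that
\begin{align}
E+F+G&=a_{1j}b_{jk}+\alpha\,b_{2k},\label{eq:row}\\
E+F+H&=a_{ij}b_{j1}+a_{i2}\,\beta,\label{eq:col}\\
E+F+G+H&=a_{ij}b_{jk}+a_{i2}b_{2k}.\label{eq:corner}
\end{align}
The table of factors also gives
\begin{align*}
m_1&=(a_{12}-f_4-f_{12})\,b_{22}, & m_3&=a_{22}\,(b_{21}-g_4-g_{16}),\\
m_{10}&=(a_{12}-f_7-f_{16})\,b_{23}, & m_{11}&=a_{32}\,(b_{21}-g_7-g_{12}).
\end{align*}
The formula for $c_{11}$ is the naive one. For $k=2,3$, the formula for $c_{1k}$ adds the two instances of~\eqref{eq:row} with that $k$ to $m_1$ or $m_{10}$. The terms $\alpha b_{2k}$ cancel, leaving $\sum_j a_{1j}b_{jk}$. For $i=2,3$, the formula for $c_{i1}$ adds the two instances of~\eqref{eq:col} with that $i$ to $m_3$ or $m_{11}$, and the terms $a_{i2}\beta$ cancel in the same way. Each remaining entry is~\eqref{eq:corner} plus its one missing term, which is one of $m_{20},\dots,m_{23}$.

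\paragraph{Rank 24.}
The auxiliary values expand to
\begin{align*}
q_1&=a_{12}b_{22}-a_{21}b_{12}, & q_5&=a_{23}(b_{32}-b_{22}),\\
q_2&=s_2b_{23}+a_{23}b_{33}, & q_6&=s_2(b_{21}-b_{31}),\\
q_3&=s_1b_{11}+a_{13}b_{31}, & q_7&=s_1(b_{13}-b_{33}),\\
q_4&=a_{13}(b_{32}-b_{12}), & q_8&=s_2(b_{21}+b_{22})+a_{23}(b_{31}+b_{32}).
\end{align*}
Therefore
\begin{align*}
p_8+q_3-p_1&=\textstyle\sum_j a_{1j}b_{j1}, & p_9-p_4+q_8&=\textstyle\sum_j a_{2j}(b_{j1}+b_{j2}),\\
p_2+q_1+q_4&=\textstyle\sum_j a_{1j}b_{j2}, & p_6+q_3+q_6&=\textstyle\sum_j s_jb_{j1},\\
p_3-q_1+q_5&=\textstyle\sum_j a_{2j}b_{j2}, & p_5+q_2+q_7&=\textstyle\sum_j s_jb_{j3}.
\end{align*}
The left column gives $c_{11}$, $c_{12}$ and $c_{22}$. The right column gives $c_{21}+c_{22}$ and the sums of the first and third columns of $C$. Finally, $e_{i1}+e_{i2}+e_{i3}$ is the sum of row $i$ of $C$. The nine output formulas solve these relations in order.

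\begin{thebibliography}{99}

\bibitem{strassen} V.~Strassen. Gaussian elimination is not optimal. \emph{Numerische Mathematik}, 13:354--356, 1969.

\bibitem{jerrumsnir} M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{Journal of the ACM}, 29:874--897, 1982.

\bibitem{laderman} J.~D. Laderman. A noncommutative algorithm for multiplying $3\times3$ matrices using 23 multiplications. \emph{Bulletin of the American Mathematical Society}, 82:126--128, 1976.

\bibitem{tomar} T.~S. Tomar, L.-M. Rousseau and I.~Rudich. Optimal $3\times3$ matrix multiplication over $\mathbb{Z}$. arXiv:2612.19539, 2026.

\bibitem{stapleton} J.~Stapleton. A 60-addition, rank-23 scheme for exact $3\times3$ matrix multiplication. arXiv:2508.03857, 2025.

\bibitem{perminov} A.~I. Perminov. A 58-addition, rank-23 scheme for general $3\times3$ matrix multiplication. arXiv:2512.21980, 2025.

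\bibitem{sun} Y.~Sun. An exact 56-addition, rank-23 scheme for general $3\times3$ matrix multiplication. arXiv:2604.27645, 2026.

\bibitem{karunaratne} S.~Karunaratne and A.~Idamekorala. 55 additions suffice for $3\times3$ matrix multiplication at rank 23. arXiv:2607.28676, 2026.

\bibitem{valiant} L.~G. Valiant. Negation can be exponentially powerful. \emph{Theoretical Computer Science}, 12:303--314, 1980.

\bibitem{winograd} S.~Winograd. On multiplication of $2\times2$ matrices. \emph{Linear Algebra and its Applications}, 4:381--388, 1971.

\bibitem{degroote} H.~F. de~Groote. On varieties of optimal algorithms for the computation of bilinear mappings II. Optimal algorithms for $2\times2$-matrix multiplication. \emph{Theoretical Computer Science}, 7:127--148, 1978.

\bibitem{hopcroftkerr} J.~E. Hopcroft and L.~R. Kerr. On minimizing the number of multiplications necessary for matrix multiplication. \emph{SIAM Journal on Applied Mathematics}, 20:30--36, 1971.

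\bibitem{jacob} B.~Jacob et al. Quantization and training of neural networks for efficient integer-arithmetic-only inference. In \emph{Proceedings of CVPR}, 2018.

\bibitem{kauers} M.~Kauers and J.~Moosbauer. Flip graphs for matrix multiplication. In \emph{Proceedings of ISSAC}, 2023.

\bibitem{dataset} A.~I. Perminov. So many ways to multiply $3\times3$ matrices: a large dataset of rank-23 schemes. arXiv:2611.31155, 2026.

\end{thebibliography}

\end{document}
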